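\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\EE{\mathbb{E}}
\def\ep{\epsilon}
\def\lm{\lambda}
\def\cO{\mathcal{O}}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Broadcasting on trees near criticality:\\ expansions to all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform bit is sent down a $d$-ary tree whose edges are binary symmetric channels with crossover probability $\delta$. It can be estimated from far-away leaves exactly when $\delta<\delta_c(d)$. The leading behavior of the mutual information and of the probability of error as $\delta\uparrow\delta_c$ was conjectured by Gu, Roozbehani and Polyanskiy and proved by Yu and Polyanskiy. We determine both quantities to every order in $\delta_c-\delta$, show that the expansions can be differentiated term by term, and give versions at finite depth on both sides of the threshold. The probability of error requires a new estimate, which also shows that the limiting log-likelihood ratio has a smooth density near criticality. Finally, we prove that the expansion of the $\chi^2$-information diverges. This quantity is therefore infinitely differentiable up to the threshold, but has no analytic continuation across it.
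\end{abstract}

\section{Introduction}

Fix $d\ge2$ and $\delta\in(0,1/2)$. In broadcasting on trees, the root of an infinite $d$-ary tree carries a uniform sign $X_0\in\{\pm1\}$. Every other vertex copies the sign of its parent and flips it independently with probability $\delta$. An observer sees the signs $X_{L_h}$ at depth $h$ and forms the posterior mean $M_h=\EE[X_0|X_{L_h}]$. The mutual information,\footnote{Information is measured in nats. Divide by $\ln2$ to obtain the units of \cite{GRP}.} the $\chi^2$-information and the optimal probability of error are
\begin{equation}
I_h=\EE\,\iota(M_h),\qquad x_h=\EE M_h^2,\qquad P_{e,h}=\frac{1-\EE|M_h|}{2},
\end{equation}
where $\iota(m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)}$. We write $I$, $x$ and $P_e$ for their limits as $h\to\infty$.

By \cite{BRZ,EKPS}, $I>0$ if and only if $\delta<\delta_c=\frac12(1-d^{-1/2})$. We put $\delta=\delta_c-\tau$ and use the parameters
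\[
\theta=1-2\delta,\qquad \lm=\theta^2,\qquad \ep=d\lm-1=4\sqrt d\,\tau+4d\tau^2 .
\]
Gu, Roozbehani and Polyanskiy \cite{GRP} proved by channel comparison that, as $\tau\downarrow0$,
\[
\frac{2d\sqrt d}{d-1}\,\tau+o(\tau)\le I\le\frac{4(d+1)\sqrt d\,\ln 2}{d-1}\,\tau+o(\tau).
\]
For $d=2$ they conjectured that the lower bound is tight and that $\frac12-P_e=\Theta(\sqrt\tau)$. Jain, Koehler, Liu and Mossel \cite{JKLM} had shown that the normalized posterior mean is asymptotically Gaussian near $\delta_c$. Yu and Polyanskiy \cite{YP1} identified the Gaussian limit explicitly and settled both conjectures. Their limit gives
\begin{equation}\label{eq:known}
I\sim\frac{2d\sqrt d}{d-1}\,\tau,\qquad \frac12-P_e\sim\Big(\frac{2d\sqrt d}{\pi(d-1)}\,\tau\Big)^{1/2}.
\end{equation}

To our knowledge, no further term in \eqref{eq:known} has been established. Low-order expansions of the moments of the posterior appear in the cavity-method literature, where they rest on an ansatz for the sizes of the moments \cite{RSZ}. Even rigorous moment expansions would not give an expansion of $P_e$, because $|m|$ has a corner at the point where the law of $M_h$ concentrates.

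This paper goes beyond \eqref{eq:known} in three ways.
\begin{enumerate}
\item We expand $I$, $x$ and $P_e$ to all orders, with error bounds that are uniform in the depth.
\item We show that these expansions are Taylor series of functions that are smooth up to $\delta_c$.
\item We show that the series for $x$ has radius of convergence zero, for every $d\ge2$.
\end{enumerate}

\begin{theorem}\label{thm:main}
There are $\ep_0>0$ and functions $\Phi_I,\Phi_x,\Phi_e\in C^\infty[0,\ep_0]$ such that, for $0\le\ep\le\ep_0$,
\begin{align}
I&=\frac{d\ep}{2(d-1)}\,\Phi_I(\ep), & \Phi_I(\ep)&=1+\frac{d+10}{6(d-1)}\,\ep+\cdots,\label{eq:mainI}\\
x&=\frac{d\ep}{d-1}\,\Phi_x(\ep), & \Phi_x(\ep)&=1+\frac{5-d}{3(d-1)}\,\ep+\cdots,\label{eq:mainx}\\
1-2P_e&=\sqrt{\frac{2d\ep}{\pi(d-1)}}\;\Phi_e(\ep), & \Phi_e(\ep)&=1+\frac{d+7}{6(d-1)}\,\ep+\cdots.\label{eq:mainP}
\end{align}
Every Taylor coefficient at $\ep=0$ is a rational function of $d$, given by a finite recursion. The Taylor series of $\Phi_x$ diverges for every $\ep\ne0$. Moreover, $I$ and $x$ are $C^\infty$ functions of $\delta$ on all of $(0,\delta_c]$.
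\end{theorem}

For the binary tree, for example,
\[
I=4\sqrt2\,\tau+72\tau^2+O(\tau^3),\qquad
\frac12-P_e=\Big(\frac{4\sqrt2\,\tau}{\pi}\Big)^{1/2}\Big(1+\frac{13}{\sqrt2}\,\tau+O(\tau^2)\Big).
\]

The expansions come from a statement at finite depth, which reduces the whole problem to a scalar recursion for $x_h$. Call a coefficient \emph{admissible} if it is a rational function of $(d,\lm)$ whose denominator does not vanish at $\lm=1/d$ for any $d\ge2$. A polynomial or series is admissible if its coefficients are. The symbol $\simeq$ means that every truncation of a series has an error of the order of the first omitted power.

\begin{theorem}\label{thm:finite}
Let $h\to\infty$ and $\ep\to0$, where $\ep$ may have either sign and no relation between $h$ and $\ep$ is assumed. There are admissible series such that
\begin{align}
I_h&\simeq\tfrac12x_h+\tfrac14x_h^2+\cdots,\label{eq:finI}\\
1-2P_{e,h}&\simeq\sqrt{\frac{2x_h}{\pi}}\,\Big(1+\frac{(d^2-1)\lm}{3(d^2\lm-1)}\,x_h+\cdots\Big),\label{eq:finP}\\
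\frac{d\lm\,x_h}{x_{h+1}}&\simeq1+(d-1)\lm\,x_h-\tfrac23(d^2-1)\lm^2x_h^2+\cdots.\label{eq:finx}
\end{align}
\end{theorem}

Sections \ref{sec:gauss} and \ref{sec:exp} prove Theorem \ref{thm:finite}. Sections \ref{sec:smooth} and \ref{sec:div} complete the proof of Theorem \ref{thm:main}.

\subsection{The belief propagation recursion}

Throughout, $\theta$ stays in a compact subinterval of $(0,1)$, and constants may depend on this interval and on $d$. Let $\mu_h$ and $\sigma_h$ be the laws of $M_h$ and $\theta M_h$. Both are even, that is, invariant under $m\mapsto-m$. For even measures define
\begin{equation}\label{eq:star}
(\sigma\star\sigma')(f)=\iint(1+ab)\,f\Big(\frac{a+b}{1+ab}\Big)\,\sigma(da)\,\sigma'(db).
\end{equation}
By Bayes' rule, $\star$ combines the posterior means of two conditionally independent observations of a sign. The belief propagation (BP) recursion is therefore
\begin{equation}\label{eq:bp}
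\mu_{h+1}=\sigma_h^{\star d}.
\end{equation}
The sequence $M_h$ is a reverse martingale. Hence $x_h$ is non-increasing, and $M_h$ converges to a limit $M_\infty$ whose law is a fixed point of \eqref{eq:bp}. We use two known results about this recursion.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item If $\ep\le0$, then $x_h\to0$ as $h\to\infty$ \cite{BRZ}, \cite[Proposition 5]{GRP}.
\item For $0<\theta<1$, the recursion \eqref{eq:bp} has at most one fixed point among the even probability measures on $[-1,1]$ other than the point mass at $0$ \cite[Theorem 1]{YP2}.
\end{enumerate}
\end{lemma}

Let $R_h=\artanh M_h$ be half the log-likelihood ratio. For $h\ge1$ we have $|R_h|\le B:=d\artanh\theta$. As is customary in coding theory \cite{RU}, we pass to a tilted law. Let $S_h$ have the law of $R_h$ reweighted by $1/\cosh r$ and normalized. Then
\begin{equation}\label{eq:tilt}
\EE f(M_h)=\frac{\EE[f(\tanh S_h)\cosh S_h]}{\EE\cosh S_h}.
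\end{equation}
Since $(1+\tanh r\tanh s)/\cosh(r+s)=1/(\cosh r\cosh s)$, the tilt turns $\star$ into convolution. Put
\[
F(r)=\artanh(\theta\tanh r),\qquad w(r)=\frac{\cosh r}{\cosh F(r)}=\sqrt{1+(1-\lm)\sinh^2r},
\]
so that $w\ge1$ and $F'=\theta/w^2$. For the characteristic function $\phi_h(t)=\EE e^{itS_h}$, the recursion \eqref{eq:bp} becomes
\begin{equation}\label{eq:cf}
\phi_{h+1}(t)=\bigg(\frac{\EE[w(S_h)e^{itF(S_h)}]}{\EE\,w(S_h)}\bigg)^{d}.
\end{equation}
We write $v_h=\EE S_h^2$.

\section{The Gaussian approximation to all orders}\label{sec:gauss}

In this section and the next, limits and $O(\cdot)$ refer to the joint limit $h\to\infty$, $\ep\to0$. Thus an estimate holds with one constant for all $h\ge h_0$ and $|\ep|\le\ep_0$. The constant, $h_0$ and $\ep_0$ may depend on the orders of the moments, derivatives and expansions involved.

\begin{lemma}\label{lem:apriori}
\begin{enumerate}
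\item For all $h$ and $\theta$,
\begin{equation}\label{eq:linear}
x_{h+1}\ge\frac{d\lm x_h}{1+(d-1)\lm x_h}.
\end{equation}
In the joint limit, $x_h\to0$ and $x_{h+1}/x_h\to1$.
\item Let $e_h=e_h(\ep)\ge0$ be bounded near $\ep=0$ for each fixed $h$. If $e_{h+1}\le\rho e_h+O(x_h^n)$ with $\rho<1$, then $e_h=O(x_h^n)$.
\item We have $v_h\asymp x_h$. For every $k$, both $\EE R_h^{2k}$ and $\EE S_h^{2k}$ are $O(x_h^k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) We use a linear estimator, as in \cite{EKPS}. Let $V$ be the sum of the posterior means of the $d$ children of the root, each computed from its own subtree of depth $h$. Then $\EE[M_{h+1}V]=\EE[X_0V]=d\theta x_h$ and $\EE V^2=dx_h+d(d-1)\lm x_h^2$. Cauchy--Schwarz gives \eqref{eq:linear}. Next, $x_h$ is continuous in $\ep$, is non-increasing in $h$, and tends to $0$ when $\ep=0$. So $x_h\to0$ in the joint limit, and \eqref{eq:linear} gives $x_{h+1}/x_h\to1$.

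2) By 1), $e_{h+1}/x_{h+1}^n\le\frac{1+\rho}2\,e_h/x_h^n+C$ for $h\ge h_0$ and small $|\ep|$. By \eqref{eq:linear}, $x_{h_0}$ is bounded below. Now iterate.

3) Since $|R_h|\le B$, the even moments of $M_h$, $R_h$ and $S_h$ are comparable. It remains to bound $\EE R_h^{2k}$ for $k\ge2$, which we do by induction on $k$. Given $X_0=1$, the variable $R_{h+1}$ is a sum of $d$ independent copies of a variable $U$, whose law is that of $F(R_h)$ reweighted by $1+\tanh u$. As $|F(r)|\le\theta|r|$,
\[
0\le\EE U^{2j-1}=\EE[U^{2j-1}\tanh U]\le\EE U^{2j}\le\lm^j\,\EE R_h^{2j}.
\]
Expand the $2k$-th power of the sum. The pure powers contribute at most $d\lm^k\EE R_h^{2k}$. The terms with exponents $(2k-1,1)$ contribute $O(x_h)\EE R_h^{2k}$. All other terms are $O(x_h^k)$ by the induction hypothesis. Since $d\lm^k\to d^{1-k}<1$, part 2) applies.
\end{proof}

For a family of functions of $u\in\mathbb R$, we write $\cO(v_h^n)$ if, for every $j\ge0$, the $j$-th derivative is $O(v_h^n(1+|u|)^{K})$ for some $K=K(j)$. The next lemma is a Fourier version of the contraction method for the central limit theorem; see, e.g., \cite{NR}.

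\begin{lemma}\label{lem:contract}
Let $D_h$ be smooth even functions with $D_h(0)=D_h''(0)=0$. Assume that for fixed $h$, each derivative of $D_h$ is bounded uniformly in $u$ and small $\ep$. Suppose that
\[
D_{h+1}(u)=g_h(u)\,D_h(u/\sqrt d)+\cO(v_h^n),
\]
where $g_h$ is even, $|g_h|\le d$, and each derivative of $g_h$ is $O(1)$ uniformly in $u$. Then $D_h=\cO(v_h^n)$.
\end{lemma}

\begin{proof}
Fix $J\ge4$. The error term vanishes to fourth order at $0$, because the other two terms do. So for $K$ large and $j\le J$, its $j$-th derivative is $O(v_h^n\omega_j(u))$, where
\[
\omega_j(u)=|u|^{(4-j)_+}(1+|u|)^{K+j}.
\]
Put $e_{j,h}=\sup_{u\neq0}|D_h^{(j)}(u)|/\omega_j(u)$, which is bounded for fixed $h$. We have $\omega_i\le\omega_j$ for $i\le j$, and $d^{1-j/2}\omega_j(u/\sqrt d)\le\omega_j(u)/d$. The Leibniz rule gives
\[
e_{j,h+1}\le\frac1d\,e_{j,h}+C\sum_{i<j}e_{i,h}+O(v_h^n).
\]
Apply part 2) of Lemma \ref{lem:apriori} for $j=0,1,\dots,J$ in turn.
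\end{proof}

Let $\Psi_h(u)=\phi_h(u/\sqrt{v_h})$ and $\gamma(u)=e^{-u^2/2}$.

\begin{proposition}\label{prop:edge}
There are admissible even polynomials $p_1,p_2,\dots$, each divisible by $u^4$, such that for every $N\ge1$
\begin{equation}\label{eq:edge}
\Psi_h(u)=A_N(u,v_h)+\cO(v_h^N),\qquad A_N(u,v)=\gamma(u)\Big(1+\sum_{j=1}^{N-1}v^jp_j(u)\Big).
\end{equation}
The first one is $p_1(u)=-\eta u^4/3$, where $\eta=\frac{1-\lm}{d^2\lm-1}$. Moreover, $v_{h+1}/(d\lm v_h)\simeq1-(1-\lm)v_h+\cdots$ for an admissible series.
\end{proposition}

\begin{proof}
Write $v=v_h$, $v'=v_{h+1}$, $Y=S_h/\sqrt v$ and $s=u/\sqrt d$. We use induction on $N$. For $N=0$ we read \eqref{eq:edge} as $\Psi_h=\cO(1)$, which holds because all moments of $Y$ are bounded.

\emph{One step of BP.} Suppose that \eqref{eq:edge} holds for some $N\ge0$. Differentiating at $u=0$ shows that each moment of $Y$ is an admissible polynomial in $v$, up to $O(v^N)$. The Taylor coefficients of
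\[
w(r)=1+\tfrac{1-\lm}{2}r^2+\cdots,\qquad F(r)/\theta=r-\tfrac{1-\lm}{3}r^3+\cdots
\]
are polynomials in $\lm$, and $\EE Y^2=1$ exactly. Hence
\begin{equation}\label{eq:var}
\frac{v'}{d\lm v}=\frac{\EE[w(S_h)F(S_h)^2]}{\lm v\,\EE\,w(S_h)}=1-(1-\lm)v+\cdots
\end{equation}
is an admissible polynomial in $v$, up to $O(v^{N+1})$.

By \eqref{eq:cf}, $\Psi_{h+1}(u)=\Xi(s)^d$, where
\[
\Xi(s)=\frac{\EE[w(\sqrt v\,Y)\,e^{isY}e^{is\Delta(Y)}]}{\EE\,w(\sqrt v\,Y)},\qquad \Delta(y)=\sqrt{d/v'}\,F(\sqrt v\,y)-y .
\]
For $|y|\le B/\sqrt v$ we have $\Delta(y)=O(v(1+|y|)^3)$. On this range $\Delta$ also equals an admissible polynomial in $(v,y)$, up to $O(v^{N+1}(1+|y|)^{2N+3})$. Expand $w$ and $e^{is\Delta}$ to order $v^N$. Since $\Delta$ is real, the remainder and each of its $s$-derivatives are at most $v^{N+1}$ times a polynomial in $|s|$ and $|y|$. Using $\EE[Y^ke^{isY}]=(-i)^k\Psi_h^{(k)}(s)$, we obtain
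\begin{equation}\label{eq:onestep}
\Xi=\Psi_h+\sum_{j=1}^Nv^j\,\mathcal D_j\Psi_h+\cO(v^{N+1}),
\end{equation}
where the $\mathcal D_j$ are differential operators with admissible polynomial coefficients.

\emph{From $0$ to $1$.} Put $D_h=\Psi_h-\gamma$. By \eqref{eq:onestep}, $D_{h+1}(u)=\Psi_h(s)^d-\gamma(s)^d+\cO(v)$. Lemma \ref{lem:contract} with $g_h(u)=\sum_{i=0}^{d-1}\Psi_h(s)^i\gamma(s)^{d-1-i}$ gives $D_h=\cO(v)$.

\emph{From $N\ge1$ to $N+1$.} Put $D_h=\Psi_h-A_N(\cdot,v_h)=\cO(v^N)$. Substitute this into \eqref{eq:onestep}, raise to the power $d$, and subtract $A_N(u,v')$, expanding $v'$ by \eqref{eq:var}. The result is
\begin{equation}\label{eq:defect}
D_{h+1}(u)=d\,\gamma(s)^{d-1}D_h(s)+\gamma(u)\sum_{j=0}^Nv^jq_j(u)+\cO(v^{N+1})
\end{equation}
with admissible polynomials $q_j$. We may take them real and even, since $D_h$ and $D_{h+1}$ are.

Fix $\lm\le1/d$ close to $1/d$ and let $h\to\infty$, so that $v\to0$. As $D_h$ and $D_{h+1}$ are $\cO(v^N)$, we get $q_j=0$ for $j<N$. Evaluating \eqref{eq:defect} and its second derivative at $u=0$ then gives $q_N(0)=q_N''(0)=0$. These are identities between rational functions of $\lm$, so they hold for all $\lm$ near $1/d$.

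Define $p_N$ by
\begin{equation}\label{eq:pN}
(d\lm)^Np_N(u)-d\,p_N(u/\sqrt d)=q_N(u).
\end{equation}
That is, for $k\ge2$ we divide the coefficient of $u^{2k}$ in $q_N$ by $(d\lm)^N-d^{1-k}$, which is non-zero at $\lm=1/d$. By \eqref{eq:defect} and \eqref{eq:pN}, the function $\tilde D_h=D_h-v_h^N\gamma p_N$ satisfies
\[
\tilde D_{h+1}(u)=d\,\gamma(s)^{d-1}\tilde D_h(s)+\cO(v^{N+1}).
\]
Lemma \ref{lem:contract} gives $\tilde D_h=\cO(v^{N+1})$. This completes the induction, and \eqref{eq:var} now holds to every order.

\emph{The first polynomial.} For $N=1$, \eqref{eq:onestep} reads
\[
\Xi(s)=\Psi_h(s)+(1-\lm)v\,\EE\Big[e^{isY}\Big(\frac{Y^2-1}2+is\Big(\frac Y2-\frac{Y^3}3\Big)\Big)\Big]+\cO(v^2).
\]
For a standard Gaussian $Y$ the expectation equals $-s^4\gamma(s)/3$. So $q_1(u)=-(1-\lm)u^4/(3d)$, and \eqref{eq:pN} gives $p_1$.
\end{proof}

\begin{remark}
For $h=\infty$, the case $N=1$ is a form of the Gaussian limit of \cite{JKLM,YP1}. Equations \eqref{eq:var}--\eqref{eq:pN} are the finite recursion mentioned in Theorem \ref{thm:main}.
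\end{remark}

\section{Expansions of mutual information and probability of error}\label{sec:exp}

The error in \eqref{eq:edge} grows with $u$, while $P_{e,h}$ depends on $\phi_h$ at all frequencies. We now show that BP carries the smallness of $\phi_h$ from one band of frequencies to the next. Put $T_h=v_h^{-1/2}\ln(1/v_h)$.

\begin{proposition}\label{prop:decay}
\begin{enumerate}
\item There is $\beta<1$ with the following property. For every integer $A\ge2$ there are $h_0$ and $\ep_0$ such that, for $h\ge h_0$ and $|\ep|\le\ep_0$,
\[
|\phi_h(t)|\le t^{-A}\qquad\text{whenever }\ T_h\le t\le\beta^{h_0-h}.
\]
\item There is a single $\ep_0>0$ such that, for every $A$ and suitable $C_A,q_A$, we have $|\phi_\infty(t)|\le C_A\ep^{-q_A}t^{-A}$ for all $0<\ep\le\ep_0$ and $t>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\xi$ be a smooth compactly supported function equal to $1$ on $[-B,B]$. Choose $c>0$ and $\beta<1$ such that $2c\le F'\le\beta-c$ on the support of $\xi$. Write
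\[
\xi(r)w(r)e^{itF(r)}=\int a_t(s)e^{isr}ds,\qquad a_t(s)=\frac1{2\pi}\int\xi(r)w(r)e^{i(tF(r)-sr)}dr .
\]
Let $t\ge1$. If $s\notin[ct,\beta t]$, the derivative of the phase has modulus at least $c'(t+|s|)$, and its higher derivatives are $O(t)$. Repeated integration by parts gives $|a_t(s)|\le C_A(t+|s|)^{-A-1}$. On $[ct,\beta t]$, Plancherel and Cauchy--Schwarz give $\int|a_t|\le C\sqrt t$. Since $\EE\,w(S_h)\ge1$, \eqref{eq:cf} yields
\begin{equation}\label{eq:boot}
|\phi_{h+1}(t)|\le\Big(C\sqrt t\sup_{ct\le s\le\beta t}|\phi_h(s)|+C_At^{-A}\Big)^d\qquad(t\ge1,\ 1\le h\le\infty).
\end{equation}

1) First let $T_h\le t\le2T_h/c$. Then $u=t\sqrt{v_h}\asymp\ln(1/v_h)$. Proposition \ref{prop:edge} with $N=A$ gives $|\phi_h(t)|=O(v_h^A\ln^K(1/v_h))=o(t^{-A})$. Choose $h_0$ and $\ep_0$ so that, for $h\ge h_0$, the claimed bound holds on this band, $T_h\le2T_{h+1}$, and $T_h$ exceeds a large constant.

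We now use induction on $h$. For $h=h_0$ the range of $t$ is empty. At depth $h+1$ it remains to treat $2T_{h+1}/c<t\le\beta^{h_0-h-1}$. For such $t$ we have $[ct,\beta t]\subset[T_h,\beta^{h_0-h}]$. So \eqref{eq:boot} gives
\[
|\phi_{h+1}(t)|\le C_A'\,t^{-d(A-1/2)}\le C_A'\,t^{-A-1}\le t^{-A}.
\]

2) By \eqref{eq:linear},
\begin{equation}\label{eq:xlower}
x\ge\frac{\ep}{(d-1)\lm}\qquad(\ep>0),
\end{equation}
so $T_\infty\le C/\ep$. Take $A=2$ in 1) and let $h\to\infty$. This gives $|\phi_\infty(t)|\le C\ep^{-2}t^{-2}$ for all $t>0$. Each application of \eqref{eq:boot} raises the exponent of decay from $A$ to $2A-1$ and multiplies the exponent of $1/\ep$ by $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Write $v=v_h$. By Proposition \ref{prop:edge}, every moment of $S_h$ has an admissible expansion in $v$. By \eqref{eq:tilt} and Taylor's theorem, so do $I_h$ and the moments of $M_h$. In particular,
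\begin{equation}\label{eq:mom}
x_h\simeq v-v^2+\cdots,\qquad \EE M_h^{2k}=(2k-1)!!\,x_h^k+O(x_h^{k+1}).
\end{equation}
Inverting the first series turns expansions in $v$ into expansions in $x_h$. This proves \eqref{eq:finI}. With the expansion of $v_{h+1}$, it also shows that the series in \eqref{eq:finx} exists.

To find its first terms, note that by \eqref{eq:star} the second moment of $\sigma\star\sigma'$ is the integral of $(a^2+b^2-2a^2b^2)/(1-a^2b^2)$. Suppose that the $2k$-th moments of $\sigma$ and $\sigma'$ are $O(x_h^k)$. Suppose also that their second moments are $s,t$ and that their fourth moments are $3s^2,3t^2$ up to $O(x_h^3)$. Then $\sigma\star\sigma'$ has the same properties, with second moment
\[
s+t-2st+3st(s+t)+O(x_h^4).
\]
Induction on the number of factors in \eqref{eq:bp} gives, with $t=\lm x_h$,
\[
x_{h+1}=dt-d(d-1)t^2+\tfrac13d(d-1)(5d-1)t^3+O(t^4).
\]
Taking reciprocals gives the terms displayed in \eqref{eq:finx}.

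We turn to the probability of error. By \eqref{eq:tilt},
\begin{equation}\label{eq:pe}
P_{e,h}=\frac{\EE e^{-|S_h|}}{2\,\EE\cosh S_h},\qquad \EE e^{-|S_h|}=\frac2\pi\int_0^\infty\frac{\phi_h(t)}{1+t^2}\,dt .
\end{equation}
Replace $\phi_h(t)$ by $A_N(t\sqrt v,v)$ in the integral. On $[0,T_h]$ the error is $O(v^N\ln^K(1/v))$ by Proposition \ref{prop:edge}. On $[T_h,\infty)$, the function $A_N$ contributes $O(v^N)$. By Proposition \ref{prop:decay}, $\phi_h$ contributes at most $T_h^{-2N}+\beta^{h-h_0}$ there. This is also $O(v^N)$, by part 2) of Lemma \ref{lem:apriori} with $e_h=\beta^h$.

Let $\pi_N$ be the signed density with Fourier transform $A_N(\cdot,v)$. It is the standard Gaussian density times a polynomial $1-\frac\eta3v(y^4-6y^2+3)+\cdots$. We have shown that
\[
\EE e^{-|S_h|}=\int e^{-\sqrt v|y|}\pi_N(y)\,dy+O(v^{N-1}).
\]
The same holds with $\cosh$ in place of $e^{-|\cdot|}$, by the moment expansions. Subtracting the two formulas gives
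\[
\EE\sinh|S_h|=\int\sinh(\sqrt v|y|)\,\pi_N(y)\,dy+O(v^{N-1}).
\]
Here $N$ is arbitrary, and the odd absolute moments of a standard Gaussian are integer multiples of $\sqrt{2/\pi}$. Therefore
\[
\EE\sinh|S_h|\simeq\sqrt{2v/\pi}\,\big(1+\tfrac{1+\eta}3v+\cdots\big)
\]
with an admissible series. Divide by $\EE\cosh S_h\simeq1+v/2+\cdots$ and substitute $v\simeq x_h+x_h^2+\cdots$. Since $1+\eta=\frac{(d^2-1)\lm}{d^2\lm-1}$, this is \eqref{eq:finP}.
\end{proof}

\begin{corollary}\label{cor:exp}
\begin{enumerate}
\item As $\ep\downarrow0$, the functions $\Phi_I,\Phi_x,\Phi_e$ defined by \eqref{eq:mainI}--\eqref{eq:mainP} have expansions to all orders in $\ep$. The coefficients are rational in $d$, and the first ones are as stated there.
\item In the joint limit,
\[
x_h\sim\frac d{d-1}\cdot\frac{\ep}{1-(1+\ep)^{-h}},
\]
where the last fraction is read as $1/h$ if $\ep=0$. At $\ep=0$,
\[
\frac1{x_h}=\frac{d-1}d\,h-\frac{2(d+1)}{3d}\ln h+O(1).
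\]
\end{enumerate}
\end{corollary}

\begin{proof}
1) Let $h\to\infty$ in Theorem \ref{thm:finite} with $\ep>0$ fixed. Then \eqref{eq:finx} becomes
\[
\ep\simeq(d-1)\lm x-\tfrac23(d^2-1)\lm^2x^2+\cdots,\qquad\lm=(1+\ep)/d .
\]
Since $x\to0$ as $\ep\downarrow0$, this can be solved for $x$ order by order. Substitute the solution into \eqref{eq:finI} and \eqref{eq:finP}.

2) By \eqref{eq:finx}, the sequence $(1+\ep)^h/x_h$ has increments $(1+\ep)^h\big(\frac{d-1}d+o(1)\big)$. As $\sum_{j<h}(1+\ep)^j\to\infty$, summation gives the first claim. At $\ep=0$ the increments are $\frac{d-1}d-\frac{2(d^2-1)}{3d^2}x_h+O(x_h^2)$. One summation gives $x_h=\frac d{(d-1)h}+O(h^{-2}\ln h)$, and a second gives the last claim.
\end{proof}

\begin{remark}
The right side of \eqref{eq:xlower} is the lower bound of \cite{EKPS}, which \cite{GRP} recovers to first order. By \eqref{eq:mainx}, it falls short of $x$ by $\frac{2d(d+1)}{3(d-1)^2}\ep^2+O(\ep^3)$.
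\end{remark}

\begin{remark}
By part 2) of Proposition \ref{prop:decay}, the limiting log-likelihood ratio has a $C^\infty$ density for all small $\ep>0$. Fourier inversion, with the integral split at $T_\infty$ as above, shows that the density of $S_\infty/\sqrt{v_\infty}$ is $\pi_N+O(\ep^N)$ uniformly on $\mathbb R$. This is a local limit theorem to all orders, whereas \cite[Corollary 4]{JKLM} bounds a Wasserstein distance to the Gaussian.
\end{remark}

\section{Smoothness via linear stability}\label{sec:smooth}

In this section $h=\infty$ and $d^{-1/2}<\theta\le\theta_1$, where $\theta_1<1$ is arbitrary. Let $\mu=\mu_\theta$ and $\sigma$ be the laws of $M_\infty$ and $\theta M_\infty$. For $f$ on $[-1,1]$ put
\[
K_\theta f(m_1,\dots,m_d)=Z\,f(W/Z),\qquad\text{where }\ Z\pm W=\prod_{i=1}^d(1\pm\theta m_i).
\]
The fixed point equation is $\mu(f)=\mu^{\otimes d}(K_\theta f)$, and its linearization is
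\[
\cL f(m)=d\int K_\theta f(m,m_2,\dots,m_d)\,\mu(dm_2)\cdots\mu(dm_d).
\]
Since $\cL1=d$, the operator $\cL$ acts on even functions modulo constants. On this quotient we use the norms $\|f\|_k=\|f''\|_{C^k}$.

\begin{proposition}\label{prop:gap}
For every $k\ge0$ we have $\sum_{n\ge0}\|\cL^n\|_k\le C_k/\ep$.
\end{proposition}

\begin{proof}
We first reduce all the norms to one sequence of numbers. For fixed $m_2,\dots,m_d$, the pair $(Z,W)$ is a linear function of $(1,m_1)$, and $|W|<Z$ whenever $|m_1|<1/\theta$. Composing $n\ge1$ independent linear maps of this kind gives
\[
\cL^nf(m)=d^n\,\EE\big[\alpha\,(1+\alpha'm)\,f(\psi(m))\big].
\]
Here $\alpha>0$, $|\alpha'|\le\theta$, and $\psi$ is a random M\"obius map of $[-1,1]$ into itself with denominator $1+\alpha'm$. Since $\psi'(m)=\psi'(0)(1+\alpha'm)^{-2}$, we have $|\psi'(0)|\le4$. So each derivative of $\psi$ is bounded independently of $n$. Differentiating twice,
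\[
(\cL^nf)''(m)=d^n\,\EE\big[\alpha\,\psi'(0)^2(1+\alpha'm)^{-3}f''(\psi(m))\big].
\]
In particular, $\cL$ preserves convexity. With $s_n=d^n\EE[\alpha\psi'(0)^2]$ and $f_0(m)=m^2/2$, we get
\begin{equation}\label{eq:sn}
\|\cL^n\|_k\le C_ks_n,\qquad\min(\cL^nf_0)''\ge s_n/8 .
\end{equation}

Next we bound $\sum s_n$. For an even measure $\nu$ put $\dot\nu(f)=\int mf'(m)\,\nu(dm)$, and extend $\star$ bilinearly to such functionals. Let $f$ be smooth, even and convex. For $a,b\ge0$ and $m_\pm=\frac{a\pm b}{1\pm ab}$, differentiation gives
\begin{equation}\label{eq:euler}
\frac12\sum_\pm(1\pm ab)\,m_\pm f'(m_\pm)-(a\partial_a+b\partial_b)\,\frac12\sum_\pm(1\pm ab)f(m_\pm)=ab\int_{|m_-|}^{m_+}mf''(m)\,dm .
\end{equation}
The right side is at least $2a^2b^2(1-a^2)(1-b^2)\min f''$.

Let $\nu_j=\sigma^{\star j}$ for $1\le j\le d$. These measures are supported away from $\pm1$. Their second moments are at least $\lm x$, because more observations increase the $\chi^2$-information. Integrating \eqref{eq:euler} therefore gives
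\[
\dot\nu_{j+1}(f)\ge(\dot\nu_j\star\sigma)(f)+(\nu_j\star\dot\sigma)(f)+cx^2\min f''.
\]
Integration over $b$ in \eqref{eq:star} maps even convex functions to even convex functions of $a$. Induction on $j$ thus gives
\[
\dot\mu(f)\ge d\,(\dot\sigma\star\nu_{d-1})(f)+cx^2\min f''=\dot\mu(\cL f)+cx^2\min f''.
\]
Apply this to $f=\cL^nf_0$ and sum over $n$. The functional $\dot\mu$ is non-negative on even convex functions, and $\dot\mu(f_0)=x$. Hence $\sum_ns_n\le8/(cx)$. The claim follows from \eqref{eq:sn} and \eqref{eq:xlower}.
\end{proof}

\begin{remark}
The non-negativity of \eqref{eq:euler} is an infinitesimal form of the stringy tree lemma of \cite{EKPS}. The idea of extracting contraction from a strict form of that lemma is due to Yu and Polyanskiy \cite{YP2}. Their contraction is not multiplicative, and here we need a bound with explicit dependence on $\ep$.
\end{remark}

\begin{proposition}\label{prop:deriv}
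For smooth even $f$, the function $\theta\mapsto\mu_\theta(f)$ is $C^\infty$ on $(d^{-1/2},\theta_1]$. For every $j$ there are $C,q$ such that $|\partial_\theta^j\mu_\theta(f)|\le C\ep^{-q}\|f\|_{C^q}$.
\end{proposition}

\begin{proof}
As $\theta'\to\theta$, every weak limit point of $\mu'=\mu_{\theta'}$ is a fixed point of BP at $\theta$. It is non-trivial by \eqref{eq:xlower}. By Lemma \ref{lem:known}, $\mu'\to\mu$ weakly, and hence in the dual norm of $C^1$.

Define $\tilde\cL$ as $\cL$, but with $\mu^{\otimes(d-1)}$ replaced by $\frac1d\sum_{i=0}^{d-1}\mu^{\otimes i}\otimes\mu'^{\otimes(d-1-i)}$. Subtracting the two fixed point equations gives
\begin{equation}\label{eq:diff}
(\mu'-\mu)\big((1-\tilde\cL)g\big)=\mu'^{\otimes d}\big((K_{\theta'}-K_\theta)g\big).
\end{equation}
Both sides vanish for constant $g$.

The proof of \eqref{eq:sn} applies to $\tilde\cL$, and the corresponding numbers $\tilde s_n$ tend to $s_n$ as $\theta'\to\theta$. So for each $k$ there is $n$ with $\|\tilde\cL^n\|_k\le1/2$ for $\theta'$ near $\theta$. It follows that $(1-\tilde\cL)^{-1}$ stays bounded in $\|\cdot\|_k$. Also $\tilde\cL\to\cL$ in the operator norm from $C^{p+1}$ to $C^p$. Take $g=(1-\tilde\cL)^{-1}f$ in \eqref{eq:diff}, divide by $\theta'-\theta$, and pass to the limit. In the dual norm of $C^q$, for $q$ large, we obtain
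\begin{equation}\label{eq:ode}
\partial_\theta\mu_\theta(f)=\mu_\theta^{\otimes d}\big((\partial_\theta K_\theta)\,\cG_\theta f\big),\qquad \cG_\theta=(1-\cL_\theta)^{-1}.
\end{equation}

Consider families of linear maps between spaces of smooth functions, including functionals. Call such a family \emph{$j$-regular} if for every $p$ there is $q$ such that the family is $C^j$ in $\theta$ in the operator norm from $C^q$ to $C^p$, with derivatives of orders $0,\dots,j$ bounded by $C\ep^{-q}$. This property is preserved by composition. The families $K_\theta$ and $\partial_\theta K_\theta$ are $j$-regular for all $j$, and $\mu_\theta$ is $0$-regular.

Suppose that $\mu_\theta$ is $j$-regular. Then so is integration against $\mu_\theta$ in one of several variables, and hence so is $\cL_\theta$. Proposition \ref{prop:gap} and the identity $\cG_{\theta'}-\cG_\theta=\cG_{\theta'}(\cL_{\theta'}-\cL_\theta)\cG_\theta$ show that $\cG_\theta$ is $0$-regular. If $j\ge1$, they also give $\partial_\theta\cG=\cG(\partial_\theta\cL)\cG$. Thus $\cG_\theta$ is $j$-regular. By \eqref{eq:ode}, $\mu_\theta$ is $(j+1)$-regular.
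\end{proof}

\begin{proof}[Proof of the smoothness claims in Theorem \ref{thm:main}]
The measure $\mu_\theta$ is supported away from $\pm1$, so test functions may be modified near $\pm1$. By Proposition \ref{prop:deriv}, $I$ and $x$ are smooth for $0<\delta<\delta_c$. Each of their derivatives is bounded by a power of $1/\ep$ as $\ep\downarrow0$.

We claim the same for $P_e$ on $0<\ep\le\ep_0$. We use the elementary inequality
\begin{equation}\label{eq:landau}
|g'(\ep)|\le2\rho^{-1}\sup|g|+\rho\sup|g''|,
\end{equation}
where the suprema are over $[\ep-\rho,\ep]$. By the definition of $S_\infty$ and Proposition \ref{prop:deriv}, each $\ep$-derivative of $\phi_\infty(t)$ is bounded by a power of $(1+t)/\ep$. For $t\ge1$, apply \eqref{eq:landau} with $\rho=\frac\ep2t^{-K}$ and $K$ large. By induction on the order, each $\ep$-derivative of $\phi_\infty(t)$ satisfies bounds of the form in part 2) of Proposition \ref{prop:decay}. So \eqref{eq:pe} may be differentiated under the integral, which proves the claim.

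Now let $\Phi$ be one of $\Phi_I,\Phi_x,\Phi_e$. By Corollary \ref{cor:exp} and Borel's lemma, there is $\tilde\Phi\in C^\infty[0,\ep_0]$ such that $g=\Phi-\tilde\Phi$ is $O(\ep^N)$ for every $N$. Each derivative of $g$ is bounded by a power of $1/\ep$. By \eqref{eq:landau} with $\rho=\ep^K$ and induction, each derivative of $g$ is also $O(\ep^N)$ for every $N$. Hence $\Phi$ extends smoothly to $\ep=0$, and its Taylor series is the expansion of Corollary \ref{cor:exp}.
\end{proof}

\section{Divergence of the series}\label{sec:div}

It remains to show that the Taylor series of $x$ diverges. After a change of signs, the moment equations have non-negative coefficients as long as $\lm$ is treated as a free variable. This positivity is lost when $\lm$ is tied to $x$. The next lemma shows that the resulting cancellations cannot restore convergence.

\begin{lemma}\label{lem:div}
Let $0<\lm_0<\lm_1$, and for $n\ge2$ let $G_n(\lm)=\sum_{\ell\ge0}g_{n,\ell}\lm^\ell$ with $g_{n,\ell}\ge0$. Suppose that $G_n(\lm_1)\le(Cn)^{6n}$ for all $n$, and that $G_n(\lm_0)\ge(n-1)!$ for even $n$. Let $\lm(y)$ be a convergent real power series with $\lm(0)=\lm_0$. Then the formal series $H(y)=\sum_nG_n(\lm(y))y^n$ has radius of convergence zero.
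\end{lemma}

\begin{proof}
For large $\zeta>0$ we use the Borel-type transform
\[
\Lambda\Big(\sum_nf_ny^n\Big)=\sum_nf_n\frac{\zeta^{7n}}{(7n)!}.
\]
If $H$ converges near $0$, then $|\Lambda H|\le e^{O(\zeta)}$. We show instead that $\Lambda H\ge\exp(c\zeta^{7/6})$.

Fix $\lm_2\in(\lm_0,\lm_1)$. For small $r>0$, the coefficient of $y^j$ in $\lm(y)^\ell$ has modulus at most $\lm_2^\ell r^{-j}$. So $J_{n,\ell}=\Lambda(y^n\lm(y)^\ell)$ satisfies
\[
|J_{n,\ell}|\le\lm_2^\ell\,\frac{\zeta^{7n}}{(7n)!}\,e^{O(\zeta)}\le\lm_2^\ell\,e^{O(\zeta)}.
\]
By the first bound, $\Lambda H=\sum_{n,\ell}g_{n,\ell}J_{n,\ell}$ converges absolutely. Choose $K$ so large that, for all $n\ge2$,
\begin{equation}\label{eq:tail}
\sum_{\ell>Kn\ln n}g_{n,\ell}\lm_2^\ell\le(\lm_2/\lm_1)^{Kn\ln n}(Cn)^{6n}\le2^{-n}.
\end{equation}
Put $n_0=\zeta^{28/25}$. The pairs with $n\le n_0$ or $\ell>Kn\ln n$ contribute at most $\exp(O(n_0\ln n_0))=\exp(o(\zeta^{7/6}))$ in absolute value.

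Take any other pair $(n,\ell)$, and put $y_0=(\zeta/7n)^7\le n^{-3/4}$. For $g$ analytic on $|y|\le y_0$, termwise integration gives
\[
\Lambda g=\frac1{2\pi}\int_{-\pi}^\pi g(y_0e^{-7it})\exp(7ne^{it})\,dt .
\]
We have $|\exp(7ne^{it})|\le e^{7n-nt^2}$, and $\Lambda(y^n)\asymp y_0^ne^{7n}n^{-1/2}$ by Stirling's formula. Moreover,
\[
\bigg|\frac{\lm(y_0e^{-7it})^\ell}{\lm(y_0)^\ell}-1\bigg|\le e^{\kappa|t|}-1,\qquad\kappa=O(\ell y_0)=O(n^{1/4}\ln n).
\]
Since $\int e^{-nt^2}(e^{\kappa|t|}-1)\,dt=o(n^{-1/2})$, we obtain, uniformly over these pairs,
\[
J_{n,\ell}=(1+o(1))\,\lm(y_0)^\ell\frac{\zeta^{7n}}{(7n)!}\ge e^{-n}\lm_0^\ell\,\frac{\zeta^{7n}}{(7n)!}.
\]
So all the remaining terms are non-negative. By \eqref{eq:tail}, those with a given even $n>n_0$ add up to at least
\[
e^{-n}\big((n-1)!-1\big)\frac{\zeta^{7n}}{(7n)!}\ge(c_1\zeta^7n^{-6})^n.
\]
Take the largest even $n$ with $c_1\zeta^7n^{-6}\ge e$. Then $n\asymp\zeta^{7/6}$, so $n>n_0$ and $\Lambda H\ge\exp(c\zeta^{7/6})$.
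\end{proof}

\begin{proposition}\label{prop:div}
For every $d\ge2$, the Taylor series of $x$ at $\ep=0$ has radius of convergence zero.
\end{proposition}

\begin{proof}
\emph{The moment equations.} For $l\ge1$, the coefficient of $a^{2j}b^{2k}$ in $(a+b)^{2l}(1+ab)^{1-2l}$ is $(-1)^{j+k-l}c^l_{jk}$, where
\[
c^l_{jk}=\binom{2l}{l+j-k}\binom{j+k+l-2}{j+k-l}\quad\text{if }|j-k|\le l\le j+k,
\]
and $c^l_{jk}=0$ otherwise. Consider sequences $\mathbf a=(a_k)_{k\ge0}$ of formal series such that $a_0=1$ and $a_k$ has order at least $k$. Define their product by $(\mathbf a\circ\mathbf b)_0=1$ and $(\mathbf a\circ\mathbf b)_l=\sum_{j,k}c^l_{jk}a_jb_k$.

Let $z_k$ be the Taylor series of $(-\lm)^k\EE M_\infty^{2k}$ at $\ep=0$. By \eqref{eq:mom} it has order $k$. Taylor's theorem applied to \eqref{eq:star} and \eqref{eq:bp} gives
\begin{equation}\label{eq:formal}
\lm^{-l}z_l=(\mathbf z^{\circ d})_l=d\,z_l+Q_l(\mathbf z),\qquad l\ge1 .
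\end{equation}
Here $Q_l$ has non-negative coefficients. Each of its monomials is a product of at least two of $z_1,z_2,\dots$, with indices adding up to at least $l$.

We use $y=z_1$, the series of $-\lm x$, as the formal variable. Then $\lm$ is a series $\lm(y)$ with $\lm(0)=1/d$. If the Taylor series of $x$ converges, so does $\lm(y)$.

For the moment, treat $\lm$ as a free variable. The equations
\[
z_1=y,\qquad z_l=\frac{\lm^l}{1-d\lm^l}\,Q_l(\mathbf z)\quad(l\ge2)
\]
determine the coefficients of $z_l=\sum_{n\ge l}z_{l,n}(\lm)y^n$ uniquely, by induction on $n$. Each $z_{l,n}$ is a power series in $\lm$ with non-negative coefficients that converges for $0\le\lm<d^{-1/2}$. So is the coefficient $G_n(\lm)$ of $y^n$ in $Q_1(\mathbf z)$. By uniqueness, substituting $\lm=\lm(y)$ recovers the original series $z_l$. Hence \eqref{eq:formal} for $l=1$ states that
\begin{equation}\label{eq:lone}
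y\Big(\frac1{\lm(y)}-d\Big)=\sum_{n\ge2}G_n(\lm(y))\,y^n .
\end{equation}
We now check the hypotheses of Lemma \ref{lem:div}, with $\lm_0=1/d$ and any $\lm_1\in(1/d,d^{-1/2})$.

\emph{Lower bound.} By \eqref{eq:mom}, $z_{j,j}(1/d)=(2j-1)!!$. The coefficient of $z_j^2$ in $Q_1$ is at least $c^1_{jj}=2$. So $G_{2j}(1/d)\ge((2j-1)!!)^2\ge(2j-1)!$.

\emph{Upper bound.} Let $j\le k$. Whenever $c^l_{jk}\neq0$, we have $l+j-k\le2j$, $l-j+k\le2k$ and $j+k-l\le2j$. So each binomial factor of $c^l_{jk}$ is at most $\binom{2j+2k}{2j}$. There are at most $2j+1\le\binom{2j+2k}{2j}$ such values of $l$. Hence
\[
\sum_lc^l_{jk}\le\binom{2j+2k}{2j}^3\le\binom{2n+2n'}{2n}^3\qquad\text{for }n\ge j,\ n'\ge k .
\]
For a sequence with non-negative coefficients $a_{k,n}$, put $\langle\mathbf a\rangle=\sum_{k\le n}a_{k,n}y^n/(2n)!^3$. The last bound gives $\langle\mathbf a\circ\mathbf b\rangle\le\langle\mathbf a\rangle\langle\mathbf b\rangle$ coefficientwise. Take $\lm=\lm_1$ and write $\langle\mathbf z\rangle=1+U$. Then, coefficientwise,
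\[
\sum_n\frac{G_n(\lm_1)}{(2n)!^3}\,y^n\le(1+U)^d-1-dU,\qquad U\le y+C\big((1+U)^d-1-dU\big).
\]
By induction on the order, $U$ is dominated by the solution of the corresponding equation that vanishes at $y=0$. This solution is analytic by the implicit function theorem. So $G_n(\lm_1)\le C^n(2n)!^3\le(C'n)^{6n}$.

If $\lm(y)$ converged, the left side of \eqref{eq:lone} would converge, contradicting Lemma \ref{lem:div}. This proves the proposition and completes the proof of Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
The BEC and BSC comparisons of \cite{GRP} bound the information through fixed points of analytic scalar recursions, and these fixed points are analytic in $\tau$ at $0$. By Proposition \ref{prop:div}, the exact $\chi^2$-information is not. Our argument does not decide whether the series for $I$ and $P_e$ also diverge.
\end{remark}

\end{document}
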